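# A Short Proof of the Two-Source Stationarity Theorem for Nonnegative PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the "nonnegative PCA" rule of Plumbley and Oja for separating nonnegative, well-grounded, independent sources. Their main theorem concerns two sources: among full-rank matrices with a positive entry in each row, the averaged rule is stationary exactly at the permutation matrices. We give a short, self-contained proof under the same hypotheses. A negative entry is excluded either by the monotonicity of one coordinate of the reconstruction error or by computing one inner product in two ways. No Lyapunov function or convergence theory is needed. We also show that the theorem does not extend to three or more sources.**

***Index Terms*—Chebyshev's inequality, independent component analysis (ICA), nonnegative principal component analysis (nonnegative PCA), rectification, stationary points.**

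## I. Introduction

In independent component analysis, one tries to recover a vector $\mathbf s=(s_1,\dots,s_n)^T$ of independent sources from a mixture $\mathbf A\mathbf s$, where the invertible matrix $\mathbf A$ is unknown. A source is *nonnegative* if $s_i\ge0$ almost surely, and it is *well grounded* if in addition $\Pr(s_i<\delta)>0$ for every $\delta>0$. Plumbley [2] showed that such sources can be recovered by whitening the mixture and then rotating it until all outputs are nonnegative.

Plumbley and Oja [1] proposed to learn this rotation with a rectified PCA subspace rule. They conjectured that the associated ordinary differential equation (ode) converges to a separating matrix, and they determined its stationary points for $n=2$ [1, Theorem 1]. Their proof divides the data into four regions and the weights into eight domains. It draws on nine lemmas and on the convergence theory of the linear subspace flow [3], [4].

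Later work has treated a gradient flow confined to orthogonal matrices [5] and networks derived from other objectives [6], [7]. These are different dynamical systems. For the unconstrained ode of [1], we know of no proof of the stationarity theorem other than the original.

Here we prove directly that a stationary matrix has no negative entry. The rectifier then has no effect, and the theorem follows by linear algebra. Section II fixes the notation, and Section III contains the whole proof. Section IV relates it to earlier arguments and considers $n\ge3$.

## II. Algorithm and Conjecture

### A. The Averaged Rule

Let the sources have unit variance, and let $\mathbf z=\mathbf V\mathbf A\mathbf s$ be the data whitened without centering, so that $\mathbf V\mathbf A$ is orthogonal. Write $t_+=\max(t,0)$, applied entrywise to vectors. With output $\mathbf y=\mathbf W\mathbf z$, the rule of [1] changes $\mathbf W$ by a small multiple of $\mathbf y_+(\mathbf z-\mathbf W^T\mathbf y_+)^T$.

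In terms of the source-to-output matrix $\mathbf H=\mathbf W\mathbf V\mathbf A$, the averaged rule is

$$
\frac{d\mathbf H}{dt}=E\{\mathbf u\mathbf r^T\},\qquad
\mathbf y=\mathbf H\mathbf s,\quad \mathbf u=\mathbf y_+,\quad \mathbf r=\mathbf s-\mathbf H^T\mathbf u. \tag{1}
$$

This is equation (26) of [1], where $\mathbf H$ and $\mathbf s$ are renamed $\mathbf W$ and $\mathbf x$. Thus $\mathbf H$ is *stationary* when the reconstruction error $\mathbf r$ is orthogonal to the rectified outputs:

$$
E\{u_ir_j\}=0\qquad\text{for all }i,j. \tag{2}
$$

### B. The Conjecture

Conjecture 1 of [1] asserts that (1) converges to a permutation matrix precisely when, initially, $\Pr(y_i>0)>0$ for every $i$. This requires that no other matrix with that property be stationary, which is the motivation for the theorem.

## III. Analysis of the Ode

Throughout this section $n=2$, and $s_1,s_2$ are independent, nonnegative, well-grounded sources of unit variance. They need not have densities. We regard $\mathbf y$, $\mathbf u$ and $\mathbf r$ as functions of $\mathbf s$ on the quadrant $[0,\infty)^2$.

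### A. Well-Grounded Sources

To show that an expectation is strictly positive, it will be enough to look at the coordinate axes.

*Lemma 1:* Let $f\ge0$ be continuous on the quadrant, with $f(\alpha\mathbf s)=\alpha^2f(\mathbf s)$ for $\alpha\ge0$. If $f(1,0)>0$ or $f(0,1)>0$, then $E\{f(\mathbf s)\}>0$.

*Proof:* The support of $s_i$ contains $0$, by well-groundedness, and some $\sigma_i>0$, since the variance is nonzero. By independence, the support of $\mathbf s$ contains $(\sigma_1,0)$ and $(0,\sigma_2)$. The function $f$ is positive in a neighborhood of one of these points. ∎

### B. Two-Source Case: Stationarity

*Lemma 2:* If $\mathbf H$ is stationary and each of its rows has a positive entry, then $\mathbf H$ has no negative entry.

*Proof:* Suppose that it has one. After relabeling the sources and the outputs,

$$
\mathbf H=\begin{pmatrix}a&b\\ c&d\end{pmatrix},\qquad c<0<d.
$$

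The first row has a positive entry, so either $ab\le0$ or $a,b>0$.

*Case 1: $ab\le0$.* For $t\ge0$ we have

$$
u_2(1,t)=(c+dt)_+,\qquad r_1(1,t)=1-a(a+bt)_+-c(c+dt)_+ .
$$

Since $d>0$, $-ab\ge0$ and $-cd>0$, both functions are nondecreasing in $t$ and tend to $+\infty$. Let $\tau$ be the least $t\ge0$ with $r_1(1,t)\ge0$, and put

$$
\lambda=u_2(1,\tau)\ge0,\qquad f=(u_2-\lambda s_1)\,r_1 .
$$

At $(1,t)$, both factors of $f$ are nonpositive if $t<\tau$ and nonnegative if $t\ge\tau$. By homogeneity and continuity, $f\ge0$ on the whole quadrant. Moreover $f(0,1)=d(-a\,b_+-cd)>0$, so $E\{f\}>0$ by Lemma 1. But $s_1=r_1+au_1+cu_2$, so (2) gives

$$
E\{f\}=-\lambda E\{r_1^2\}\le0,
$$

a contradiction.

*Case 2: $a,b>0$.* Here $y_1=u_1$. Let $\mathbf h_i^T$ be the $i$th row of $\mathbf H$, and put $\mathbf m_i=E\{u_i\mathbf s\}$ and $k_{ij}=E\{u_iu_j\}$. Then $\mathbf h_j^T\mathbf m_i=E\{u_iy_j\}$, and (2) says that $\mathbf m_i=k_{i1}\mathbf h_1+k_{i2}\mathbf h_2$. Expanding first $\mathbf m_1$ and then $\mathbf m_2$ gives

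$$
\begin{aligned}
\mathbf m_1^T\mathbf m_2&=k_{11}k_{12}+k_{12}k_{22},\\
\mathbf m_2^T\mathbf m_1&=k_{12}k_{11}+k_{22}E\{u_1y_2\}.
\end{aligned}
$$

Subtracting, we obtain

$$
E\{u_2^2\}\,E\{u_1(u_2-y_2)\}=0. \tag{3}
$$

Both integrands are nonnegative. The first equals $d^2>0$ at $(0,1)$, and the second equals $-ac>0$ at $(1,0)$. This contradicts Lemma 1. ∎

*Theorem 1 (Plumbley and Oja [1]):* Let $s_1,s_2$ be independent, nonnegative, well-grounded sources of unit variance. Let $\mathbf H$ be a real $2\times2$ matrix of full rank with a positive entry in each row. Then (1) is stationary at $\mathbf H$ if and only if $\mathbf H$ is a permutation matrix.

*Proof:* If $\mathbf H$ is a permutation matrix, then $\mathbf u=\mathbf H\mathbf s$ and $\mathbf r=\mathbf 0$.

Conversely, let $\mathbf H$ be stationary. By Lemma 2 it is nonnegative, so $\mathbf u=\mathbf H\mathbf s$ and (2) reads

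$$
\mathbf H\mathbf C(\mathbf I-\mathbf H^T\mathbf H)=\mathbf 0,\qquad
\mathbf C=E\{\mathbf s\mathbf s^T\}=\mathbf I+E\{\mathbf s\}E\{\mathbf s\}^T .
$$

Both $\mathbf H$ and $\mathbf C$ are invertible, so $\mathbf H^T\mathbf H=\mathbf I$. The two columns of $\mathbf H$ are therefore nonnegative orthogonal unit vectors. Their nonzero entries must lie in different rows, so they are the two coordinate vectors. ∎

## IV. Discussion

### A. Relation to Earlier Arguments

The main saving is in Case 1. It covers all the matrices treated in Lemmas 9–11 of [1], the longest part of that proof. The argument there shows that the rows form an obtuse angle. In the hardest domain it then bounds their lengths and estimates the derivative of $\|\mathbf I-\mathbf H\mathbf H^T\|_F^2$ region by region, using rotated coordinates. We use only the observation that $r_1/s_1$ and $u_2/s_1$ are both nondecreasing in $s_2/s_1$. Shifting one monotone function so that it changes sign together with another is a classical way to prove Chebyshev's inequality for similarly ordered functions (for the inequality, see [8]).

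Identity (3) is essentially due to Plumbley and Oja, who obtain it from an auxiliary function in their Lemma 8. Case 2 shows that it expresses the symmetry of an inner product. The fact that a nonnegative orthogonal matrix is a permutation matrix is also used in [1] and [2]. We reach orthogonality by canceling $\mathbf H\mathbf C$, where [1] appeals to convergence of the linear flow.

The proof also gives slightly more than was stated. Independence, well-groundedness and unit variance were needed only for Lemma 1 and for the invertibility of $\mathbf C$. The latter follows from Lemma 1 applied to $(\mathbf q^T\mathbf s)^2$ with $\mathbf q\ne\mathbf 0$. Hence Theorem 1 holds for any nonnegative pair with finite second moments whose support meets both positive half-axes, even if the sources are dependent.

### B. Multisource Case

Case 1 orders the directions in the quadrant by a single slope, which is special to two dimensions. The following result, which is not needed for Theorem 1, shows that the restriction to two sources is necessary. It uses the standard device of seeking a stationary point with the same symmetry as the equation.

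*Proposition 1:* Let $n\ge3$, and let the sources be independent, identically distributed, nonnegative and of unit variance. Then (1) has an invertible stationary point with negative diagonal entries and positive off-diagonal entries, at which $\Pr(y_i>0)>0$ for every $i$.

*Proof:* Let $\mathbf 1$ be the all-ones vector, $\mathbf P=\mathbf 1\mathbf 1^T/n$ and $\mathbf Q=\mathbf I-\mathbf P$. For $1\le\kappa\le n$, put

$$
\mathbf M=\mathbf 1\mathbf 1^T-\kappa\mathbf I=(n-\kappa)\mathbf P-\kappa\mathbf Q,\qquad \mathbf v=(\mathbf M\mathbf s)_+ .
$$

With positive probability the sources are not all equal. On that event, the entry of $\mathbf v$ belonging to a smallest source is positive and exceeds the entry belonging to a largest source. Thus $\mathbf P\mathbf v\ne\mathbf 0$, $\mathbf Q\mathbf v\ne\mathbf 0$ and $\mathbf s^T\mathbf P\mathbf v>0$ there, while $\mathbf s^T\mathbf P\mathbf v\ge0$ always. The functions

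$$
\phi(\kappa)=\frac{E\{\mathbf s^T\mathbf P\mathbf v\}}{E\{|\mathbf P\mathbf v|^2\}},\qquad
\psi(\kappa)=-\frac{E\{\mathbf s^T\mathbf Q\mathbf v\}}{E\{|\mathbf Q\mathbf v|^2\}}
$$

are therefore well defined on $[1,n]$, with $\phi>0$. They are continuous by dominated convergence.

At $\mathbf H=\beta\mathbf M$ with $\beta>0$, the right side of (1) is

$$
\mathbf F=\beta E\{\mathbf v\mathbf s^T\}-\beta^3E\{\mathbf v\mathbf v^T\}\mathbf M .
$$

By symmetry, $\mathbf F$ commutes with every permutation matrix, so it is a linear combination of $\mathbf P$ and $\mathbf Q$. It therefore vanishes if $\operatorname{tr}(\mathbf F\mathbf P)=\operatorname{tr}(\mathbf F\mathbf Q)=0$, that is, if

$$
\phi(\kappa)=\beta^2(n-\kappa),\qquad \psi(\kappa)=\beta^2\kappa. \tag{4}
$$

At $\kappa=1$ we have $\mathbf v=\mathbf M\mathbf s$, so $\phi(1)=1/(n-1)$ and $\psi(1)=1$. Since $n\ge3$, the function $\kappa\phi(\kappa)-(n-\kappa)\psi(\kappa)$ is negative at $\kappa=1$. It is positive at $\kappa=n$, so it vanishes at some $\kappa\in(1,n)$. For this $\kappa$, the choice $\beta^2=\phi(\kappa)/(n-\kappa)$ solves (4).

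The matrix $\beta\mathbf M$ has the stated signs, and its eigenvalues $\beta(n-\kappa)$ and $-\beta\kappa$ are nonzero. Finally, $\Pr(\mathbf v\ne\mathbf 0)>0$, so by symmetry $\Pr(y_i>0)>0$ for every $i$. ∎

*Remark:* For well-grounded sources, such as uniform or exponential ones, this constant solution contradicts the literal statement of Conjecture 1 of [1] for every $n\ge3$. We make no claim about its stability, so convergence from almost every admissible initial matrix is not ruled out.

## V. Conclusion

We have proved the two-source stationarity theorem for nonnegative PCA at full strength, using one monotonicity argument and one inner-product identity. The proof extends to dependent sources whose support meets both positive half-axes. With three or more identically distributed sources there are further full-rank stationary points, which any general convergence theorem must take into account.
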